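# The exact rate of noise free SPSA and its comparison with the gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed gain SPSA with Bernoulli perturbations and exact function values in dimension at least three. Let the objective be twice continuously differentiable near a nondegenerate minimizer, and let the perturbation size decay fast enough. For all but finitely many gains and every initial point, almost every path that converges to the minimizer without terminating there has an exact exponential rate. This rate is the top Lyapunov exponent of the linearized procedure.

We also decide, for small gains, the conjecture of Gerencsér and Vágó that this exponent is smaller than that of the gradient method. The answer depends on the multiplicity $m$ of the smallest eigenvalue of the Hessian. The conjectured inequality holds for every Hessian with $m\le2$ and is reversed for every Hessian with $m\ge4$. For $m=3$ it is reversed when the eigenspace is spread over sufficiently many coordinates.

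**Keywords:** SPSA; noise free optimization; random products; Lyapunov exponents; linearization.

## 1 Introduction

The simultaneous perturbation stochastic approximation (SPSA) method of Spall [16] estimates a gradient from two function values. Gerencsér and Vágó [6] analyzed it with a fixed gain $a$ and no measurement noise. Their main theorem concerns positive definite quadratic functions and sufficiently small $a$. It states that, for Lebesgue almost every initial point, $k^{-1}\log|\theta_k-\theta^*|$ tends almost surely to a constant $\lambda<0$. They left two questions open.

The first concerns non-quadratic functions. For these, [6] outlines a proof that the upper limit is negative when the gain is small and a resetting rule is used; see also [7]. The existence of the limit and its relation to $\lambda$ were not established. The second question is the conjecture, based on simulations, that $\lambda$ is smaller than the exponent of the deterministic gradient method.

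Linear convergence in the mean of random direction methods was proved in [10, 11]. The exact mean square stability threshold of their linearization was found in [15], and bounds on Lyapunov exponents of fixed gain stochastic approximation are given in [9]. The closest nonlinear result is due to Chemnitz and Engel [2], who build on [1]. They show that the *sign* of a Lyapunov exponent decides which minima stochastic gradient descent can reach from an absolutely continuous initial law. Stable manifold theory [13] gives exact rates off an exceptional manifold, but that manifold depends on the future noise. These works do not identify the exact rate of nonlinear SPSA from a given initial point, and they do not decide the conjecture.

We answer both questions in dimension $p\ge3$.

- **The nonlinear rate** (Theorem 2.2). Exclude finitely many gains, and let the perturbation size tend to zero. On paths that converge without terminating, the upper exponent is $\max(\lambda,r)$, where $r$ is the exponent of the finite difference bias. When $r<\lambda$, the limit exists and equals $\lambda$.
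- **The conjecture** (Theorem 2.1). For small gains it holds for all Hessians of multiplicity $m$ if and only if $m\le2$. For $m=1$ we also compute the leading term of the improvement, except for one special form of the eigenvector, where we bound it.

We use Furstenberg's formula [4, 5]. We also use the standard approximation of products of matrices near the identity by a diffusion on the sphere [3, 8, 14]. The exponent of such a diffusion is known in the rotation invariant case [12], and in terms of special functions for $2\times2$ matrices [3]. The new steps are a localization estimate at the lowest eigenspace, the determination of the sign for Bernoulli perturbations, and a comparison of two paths that rules out exceptionally fast convergence.

## 2 The problem formulation

Throughout, $p\ge3$, the initial point $\theta_0\in\mathbb R^p$ is deterministic, and the minimizer is $\theta^*=0$.

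**Condition 2.1** *The function $L:\mathbb R^p\to\mathbb R$ is twice continuously differentiable near $0$, $\nabla L(0)=0$, and $A=\nabla^2L(0)$ is positive definite.*

Let $\Delta,\Delta_0,\Delta_1,\dots$ be independent and uniform on $\{-1,1\}^p$, and let $\mathcal F_k=\sigma(\Delta_0,\dots,\Delta_{k-1})$. For deterministic perturbation sizes $c_k>0$ put

$$h_k(\theta,\Delta)=\frac{L(\theta+c_k\Delta)-L(\theta-c_k\Delta)}{2c_k},\qquad \Phi_k(\theta,\Delta)=\theta-a\,h_k(\theta,\Delta)\Delta .$$

Fixed gain SPSA is the recursion

$$\theta_{k+1}=\Phi_k(\theta_k,\Delta_k).\tag{1}$$

For quadratic $L$ it becomes $\theta_{k+1}=M_k\theta_k$, where $M_k=I-a\Delta_k\Delta_k^TA$. We write $M$ for a generic such matrix.

**Condition 2.2** *The gain $a>0$ satisfies $a\Delta^TA\Delta\ne1$ for all $\Delta\in\{-1,1\}^p$.*

This says that the $M_k$ are invertible, and it excludes finitely many gains. The top Lyapunov exponent is the almost sure limit

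$$\lambda=\lambda(a)=\lim_{k\to\infty}\frac1k\log\|M_{k-1}\cdots M_0\|.$$

Let $\alpha=\alpha_1\le\dots\le\alpha_p$ be the eigenvalues of $A$. Let $V$ be the eigenspace of $\alpha$, let $m=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. Put

$$\pi_i=\Pi_{ii},\qquad W=\sum_i\pi_i^2,\qquad \tau=\max_\Delta\Delta^TA\Delta .$$

For small $a$, the gradient method with gain $a$ has top exponent $\log(1-a\alpha)$. The conjecture of [6] is thus that

$$D(a)=\lambda(a)-\log(1-a\alpha)$$

is negative. We call $A$ *exceptional* if $m=1$ and $V$ is spanned by a vector $e_i\pm e_j$ with $i\ne j$, where $e_1,\dots,e_p$ is the standard basis.

**Theorem 2.1** *Let $L$ be a positive definite quadratic function and $p\ge3$.*

*(a) Under Condition 2.2, for every $\theta_0\ne0$ we have $k^{-1}\log|\theta_k|\to\lambda(a)$ with probability 1. If also $a<2/\tau$, then $\lambda(a)<0$.*

*(b) For fixed $A$ and $a\to0$, the following hold.*

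1. *If $m=1$ and $v$ is a unit vector of $V$, then*
$$D(a)\le-\Big(1-\sum_iv_i^4\Big)\alpha^2a^2+o(a^2),$$
*with equality when $A$ is not exceptional. The coefficient vanishes only if $v=\pm e_i$ for some $i$, and in that case*
$$D(a)=-\frac{\alpha^2}{4}\sum_{j=2}^p\frac{\alpha_j^2}{\alpha_j-\alpha}\;a^3+o(a^3).$$
2. *If $m=2$, then $\limsup D(a)/a^2<0$.*
3. *There is an absolute constant $W_0>0$ such that $m=3$ and $W<W_0$ imply $\liminf D(a)/a^2>0$.*
4. *If $m\ge4$, then $\liminf D(a)/a^2$ is positive and is at least $3(m-4)\alpha^2/8$.*

**Remark:** Part (a) follows from classical arguments once irreducibility has been checked. The main content is part (b).

For general $L$ the point $0$ need not be fixed by $\Phi_k$. We measure the bias by

$$\rho_k=\max_\Delta|h_k(0,\Delta)|,\qquad r=\limsup_{k\to\infty}\frac1k\log\rho_k .$$

If $c_k\to0$, then $\rho_k=o(c_k)$, so $r\in[-\infty,0]$. The next theorem also allows resetting: (1) may be replaced by $\theta_{k+1}=R(\Phi_k(\theta_k,\Delta_k))$, where $R$ is any fixed map equal to the identity near $0$.

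**Theorem 2.2** *Let $p\ge3$, assume Conditions 2.1 and 2.2, and let $c_k\to0$. For any $\theta_0$, let $\Omega_0$ be the event that $\theta_k\to0$ and $\theta_k\neq0$ for infinitely many $k$.*

*(a) Almost surely on $\Omega_0$,*
$$\limsup_{k\to\infty}\frac1k\log|\theta_k|=\max(\lambda,r).$$
*If $r<\lambda$, then almost surely on $\Omega_0$,*
$$\lim_{k\to\infty}\frac1k\log|\theta_k|=\lambda .$$

*(b) If $\rho_k>0$ for infinitely many $k$, then $\Omega_0$ and $\{\theta_k\to0\}$ differ by a null set.*

*(c) If $\lambda>0$, then $P(\Omega_0)=0$. If $\lambda<0$ and $c_k=c\beta^k$ with fixed $0<\beta<1$, then $P(\theta_k\to0)\to1$ as $|\theta_0|+c\to0$.*

Under global assumptions the conditioning on convergence can be removed.

**Corollary 2.3** *Assume Conditions 2.1 and 2.2, with $p\ge3$. Suppose that $L\in C^2(\mathbb R^p)$, $\|\nabla^2L\|\le\ell$, $L(\theta)\to\infty$ as $|\theta|\to\infty$, and $0$ is the only stationary point. Suppose also that $L$ is $C^3$ near $0$. Run (1) from any $\theta_0$, with $a<2/(p\ell)$ and $c_k=c\beta^k$, $0<\beta<1$. Then $\lambda<0$, and $\theta_k\to0$ almost surely.*

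*If $\beta<e^{\lambda/2}$, then almost surely either $\theta_k=0$ eventually or $k^{-1}\log|\theta_k|\to\lambda$.*

*If $\nabla^3L(0)[\Delta,\Delta,\Delta]\ne0$ for some $\Delta$, then for every $\beta$ termination at $0$ has probability zero, and almost surely*
$$\limsup_{k\to\infty} k^{-1}\log|\theta_k|=\max(\lambda,2\log\beta).$$

## 3 The proof for quadratic functions

We write $\mathbb S$ for the unit sphere of $\mathbb R^p$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Condition 2.2 is assumed throughout; it is automatic for small $a$.

### 3.1 The existence of the limit

**Lemma 3.1** *Every stationary probability $\nu$ of the chain $x\mapsto Mx/|Mx|$ on $\mathbb S$ satisfies $\int \mathrm E\log|Mx|\,d\nu=\lambda$. Moreover, $n^{-1}\mathrm E\log|M_{n-1}\cdots M_0x|\to\lambda$ uniformly in $x\in\mathbb S$.*

*Proof.* We first show that the matrices $M$ have no nontrivial common invariant subspace $U$. Invariance gives $(\Delta^TAx)\Delta\in U$ for all $x\in U$. Thus each vertex $\Delta$ of the cube lies in $U$ or in $U'=(AU)^\perp$, and $\mathbb R^p=U\oplus U'$.

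The four vertices of a two-dimensional face satisfy a linear relation with all coefficients nonzero. Since $p\ge3$, any three of them are linearly independent. The terms of the relation that lie in $U$ must sum to zero, so all four vertices lie in the same summand. Hence all vertices of the cube do, and $U$ is $0$ or $\mathbb R^p$.

The rest is the argument of [4, 5]. Let $\nu$ be ergodic. Its support spans an invariant subspace, hence spans $\mathbb R^p$. By Birkhoff's theorem there is therefore a basis each of whose vectors has almost sure growth rate $\int\mathrm E\log|Mx|\,d\nu$. This number must be $\lambda$. Ergodic decomposition gives the formula for all stationary $\nu$.

Finally, take any $x_j\in\mathbb S$ and $n_j\to\infty$, and average the laws of the first $n_j$ states of the chain started at $x_j$. Every weak limit point of these averages is stationary. As $\mathrm E\log|Mx|$ is continuous in $x$, the uniform convergence follows. ∎

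The next lemma will also be used for non-quadratic functions.

**Lemma 3.2** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $(x_k)$ be adapted to $(\mathcal F_k)$, and put $y_k=x_{k+1}-M_kx_k$. There is an almost surely finite $Z\ge0$ such that*

$$\big|\log|x_n|-\log|x_k|-\lambda(n-k)\big|\le\varepsilon n+Z\tag{2}$$

*whenever $k\le n$, $x_k\ne0$ and $|y_i|\le\eta|x_i|$ for $k\le i<n$. Also, $P(Z>z)\to0$ as $z\to\infty$, uniformly over all such sequences.*

*Proof.* Let $K_0\ge1$ bound $\|M\|$ and $\|M^{-1}\|$. By Lemma 3.1, choose $T$ such that

$$|\mathrm E\log|M_{T-1}\cdots M_0u|-T\lambda|\le\varepsilon T/4\qquad(u\in\mathbb S).$$

Call step $i$ good if $|y_i|\le\eta|x_i|$. If $\eta\le1/(2K_0)$, a good step multiplies the norm by a factor between $1/(2K_0)$ and $2K_0$. After $T$ good steps from $x_i\neq0$,

$$|x_{i+T}-M_{i+T-1}\cdots M_ix_i|\le T\eta(2K_0)^T|x_i|.$$

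For small $\eta$, the logarithms of the norms of the two vectors on the left therefore differ by at most $\varepsilon T/4$.

Let $u_j=x_{jT}/|x_{jT}|$, or $u_j=e_1$ if $x_{jT}=0$. Define

$$\xi_j=\log|M_{jT+T-1}\cdots M_{jT}u_j|,\qquad X_J=\sum_{j<J}\big(\xi_j-\mathrm E[\xi_j\mid\mathcal F_{jT}]\big).$$

The martingale $X_J$ has uniformly bounded increments. By Azuma's inequality and a union bound, $Z_0=\sup_{J\ge0}(|X_J|-\varepsilon TJ/4)$ has an exponential tail bound that does not depend on $(x_k)$.

Summing over the complete blocks in $[k,n]$ gives an error of at most $\varepsilon n+2Z_0$. The incomplete blocks at the two ends add a deterministic constant. ∎

*Proof of Theorem 2.1(a).* Here $y_k=0$, so (2) gives the limit. For $|x|_A^2=x^TAx$ we have

$$|Mx|_A^2=|x|_A^2-a(2-a\Delta^TA\Delta)(\Delta^TAx)^2 .$$

Since $\mathrm E(\Delta^TAx)^2=|Ax|^2\ge\alpha|x|_A^2$, Jensen's inequality and Lemma 3.1 give $\lambda\le\frac12\log(1-a\alpha(2-a\tau))<0$ for $a<2/\tau$. This is the usual mean square estimate, as in [10, 11]. ∎

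### 3.2 Localization at the lowest eigenspace

Put

$$b=\frac a{1-a\alpha},\qquad N=\alpha I-\Delta\Delta^TA,\qquad B=A-\alpha I=-\mathrm EN .$$

Then $M=(1-a\alpha)(I+bN)$. For a smooth function $f$ on $\mathbb R^p\setminus\{0\}$ that does not depend on $b$, Taylor's formula gives, uniformly on $\mathbb S$,

$$\mathcal Gf(x):=\mathrm Ef(x+bNx)-f(x)=-b\,\nabla f\cdot Bx+b^2\mathcal Qf(x)+O(b^3),\tag{3}$$

where $\mathcal Qf(x)=\frac12\mathrm E\,\nabla^2f(x)[Nx,Nx]$.

Call $f$ *homogeneous* if it is constant on rays, and *logarithmic* if $f-\log|x|$ is homogeneous. Let $\nu_b$ be any stationary probability; one exists by compactness. By stationarity and Lemma 3.1, for continuous $f$,

$$\int\mathcal Gf\,d\nu_b=\begin{cases}0&\text{if $f$ is homogeneous,}\\ D(a)&\text{if $f$ is logarithmic.}\end{cases}\tag{4}$$

Let $t(x)=|\Pi x|^2/|x|^2$ and $s=1-t$. For some $g>0$ we have $gs\le x^TBx\le Cs$ on $\mathbb S$. Also, on $\mathbb S$,

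$$\nabla t=2(\Pi x-tx),\qquad|\nabla t|=2\sqrt{st},\qquad-\nabla t\cdot Bx=2t\,x^TBx .$$

Hence the increment $\zeta=t(x+bNx)-t(x)$ satisfies

$$|\zeta|\le C(b\sqrt{st}+b^2),\qquad \mathrm E\zeta\ge2gb\,st+b^2\mathcal Qt-Cb^3 .\tag{5}$$

**Lemma 3.3** *If $A$ is not exceptional, then $\int s^n\,d\nu_b=O(b^n)$ for every integer $n\ge1$.*

*Proof.* We may assume $m<p$. For $x\in\mathbb S\cap V^\perp$ we have $\mathcal Qt(x)=\mathrm E\,|\Pi\Delta|^2(\Delta^TAx)^2$. We claim that this is positive.

Choose a unit vector $v\in V$ that is not of the form $(\pm e_i\pm e_j)/\sqrt2$, and let $w=Ax/|Ax|\in V^\perp$. If $\mathcal Qt(x)=0$, then $(v\cdot\Delta)(w\cdot\Delta)=0$ for every $\Delta$, so the matrix $vw^T+wv^T$ is diagonal. Its eigenvalues $\pm1$ are simple, with eigenvectors $(v\pm w)/\sqrt2$. These must be signed coordinate vectors, contrary to the choice of $v$.

By compactness there is $t_0\in(0,1/2]$ such that $\mathcal Qt\ge\kappa$ on $\mathbb S\cap\{t\le t_0\}$.

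Fix an integer $n\ge0$. For $K\ge1$ and $b\le1/K$, define $f$ on $[0,1]$ by

$$f(0)=0,\qquad f'(u)=\frac{(1-u)^n}{u+Kb}.$$

Then $f(t+\zeta)-f(t)=f'(t)\zeta+\frac12f''(t^*)\zeta^2$ with $t^*$ between $t$ and $t+\zeta$. For small $b$, (5) gives $|\zeta|\le(t+Kb)/2$. Hence $|f''(t^*)|\le C(t+Kb)^{-2}$, with $C$ independent of $K$.

Where $t\le t_0$, it follows from (5) that

$$\mathcal G(f\circ t)\ge\kappa\frac{bt+b^2}{t+Kb}-C\frac{b^2t+b^4}{(t+Kb)^2}\ge\Big(\kappa-\frac CK\Big)\frac{bt+b^2}{t+Kb},$$

with $\kappa$ and $C$ independent of $K$. Fix $K\ge2C/\kappa$. The right side is then at least $\kappa b/(2K)$.

Where $t\ge t_0$, we have $f'(t)\mathrm E\zeta\ge\kappa bs^{n+1}-Cb^2s^n$. In this region

$$|\zeta|\le C(s+b^2),\qquad\zeta^2\le Cb^2(s+b^2),\qquad|f''(t^*)|\le C(s+b^2)^{\max(n-1,0)}.$$

So the remainder is at most $Cb^2(s+b^2)^n$ in absolute value.

In both regions, therefore,

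$$\mathcal G(f\circ t)\ge\kappa bs^{n+1}-Cb^2(s^n+b^n).$$

By (4), $\int s^{n+1}d\nu_b\le Cb\int s^nd\nu_b+Cb^{n+1}$. Induction from $n=0$ completes the proof. ∎

### 3.3 The second order term

Let $S=\Pi\Delta\Delta^T\Pi-\Pi$. For a smooth $\varphi$ on $V\setminus\{0\}$ put

$$\mathcal L\varphi(x)=\tfrac12\mathrm E\,\nabla^2\varphi(x)[Sx,Sx].$$

For $x\in V$ we have $\Pi Nx=-\alpha Sx$, so $\mathcal Q(\varphi\circ\Pi)=\alpha^2\mathcal L\varphi$ on $\mathbb S\cap V$. The fourth moments of $\Delta$ give, for $x\in\mathbb S\cap V$ and $y,y'\in V$,

$$\mathrm E(y\cdot Sx)(y'\cdot Sx)=y\cdot y'+(x\cdot y)(x\cdot y')-2\sum_ix_i^2y_iy_i' .\tag{6}$$

In particular, $\mathrm E|Sx|^2=m+1-2\sum_i\pi_ix_i^2$ and $\mathrm E(x\cdot Sx)^2=2-2\sum_ix_i^4$. Hence, on $\mathbb S\cap V$,

$$q(x):=\mathcal L\log|x|=\frac{m-3}2+\sum_i\big(2x_i^4-\pi_ix_i^2\big).\tag{7}$$

Consider the logarithmic function $F=\log|x|+t/2$. Near $V$ it equals $\log|\Pi x|+\frac12+O(s^2)$, and $s^2$ vanishes to fourth order on $V$. Thus (3) gives

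$$\mathcal GF=-bs\,x^TBx+b^2\mathcal QF+O(b^3),\qquad \mathcal QF=\alpha^2q\ \text{ on }\mathbb S\cap V .\tag{8}$$

Fix also a smooth function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$.

**Lemma 3.4** *If $A$ is not exceptional, then $D(a)/a^2$ is bounded as $a\to0$. Each of its limit points equals $\alpha^2\int q\,d\nu$ for some probability $\nu$ on $\mathbb S\cap V$ such that*

$$\int\mathcal L\varphi\,d\nu=0\quad\text{for all smooth homogeneous }\varphi .\tag{9}$$

*Proof.* By (4), (8) and Lemma 3.3, $D(a)=b^2\int\mathcal QF\,d\nu_b+O(b^3)$. Along a subsequence, $\nu_b$ converges weakly to some $\nu$, which is carried by $V$ by Lemma 3.3.

Given $\varphi$, let $f=\chi(t)\,\varphi(\Pi x)$. Since $\Pi B=0$, the function $\nabla f\cdot Bx$ vanishes for $s<1/2$, and so it is $O(s^2)$. Then (3), (4) and Lemma 3.3 give $\int\mathcal Qf\,d\nu_b=O(b)$. Passing to the limit proves (9). ∎

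### 3.4 The sign of the difference

We now prove Theorem 2.1(b). For $m\ge2$ the matrix $A$ is not exceptional, and the upper and lower limits of $D(a)/a^2$ are limit points. It then suffices to estimate $\int q\,d\nu$ for each $\nu$ satisfying (9).

**The case $m=1$.** Here $\mathbb S\cap V=\{\pm v\}$ and $q(\pm v)=-1+\sum_iv_i^4$. Lemma 3.4 gives the asserted equality when $A$ is not exceptional.

For any $A$ with $m=1$, smoothness gives $\mathcal QF\le\alpha^2q(v)+C\sqrt s$ on $\mathbb S$. By (8),

$$\mathcal GF\le\alpha^2q(v)b^2-gbs^2+Cb^2\sqrt s+O(b^3)\le\alpha^2q(v)b^2+O(b^{7/3}).$$

Integrating and using (4) proves the upper bound.

Now let $v=e_1$, so that $A$ is not exceptional, and put $z=x-\Pi x$. Then $(Nx)_1=-\Delta_1\Delta^TAz$. Since $(Az)_1=0$, this variable has mean $0$ and second moment $|Az|^2$. Take

$$\tilde F=\chi(t)\log|x_1|+(1-\chi(t))\log|x| .$$

For $s\le1/4$ and small $b$ we have $\mathcal G\tilde F=\mathrm E\log(1-b\Delta_1\Delta^TAz/x_1)$. Elsewhere $\mathcal G\tilde F=O(b)$. Thus, on all of $\mathbb S$,

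$$\mathcal G\tilde F=-\tfrac12b^2|Az|^2+O(b^2s^2+b^3s+bs^3).$$

By (4) and Lemma 3.3,

$$D(a)=-\tfrac12b^2\int|Az|^2d\nu_b+O(b^4).$$

Let $w_2,\dots,w_p$ be orthonormal eigenvectors for $\alpha_2,\dots,\alpha_p$, and let $f_j=(w_j\cdot x)^2/|x|^2$. On $\mathbb S$,

$$-\nabla f_j\cdot Bx=-2(\alpha_j-\alpha)f_j+O(s^2),\qquad \mathcal Qf_j=\alpha^2+O(\sqrt s).$$

The second formula uses $\mathcal Qf_j(\pm e_1)=\mathrm E(w_j\cdot Ne_1)^2=\alpha^2$. So (3), (4) and Lemma 3.3 yield

$$\int f_j\,d\nu_b=\frac{b\alpha^2}{2(\alpha_j-\alpha)}+O(b^{3/2}).$$

Since $|Az|^2=\sum_{j\ge2}\alpha_j^2f_j$ on $\mathbb S$ and $b\sim a$, the cubic formula follows.

**The case $m=2$.** Parametrize $\mathbb S\cap V$ by an angle $\omega$. In this case $j$ indexes coordinates and $i$ is the imaginary unit. There are angles $\omega_j$ such that $x_j=\sqrt{\pi_j}\cos(\omega-\omega_j)$. Put

$$w=e^{2i\omega},\qquad z_1=\sum_j\pi_j^2e^{-2i\omega_j},\qquad z_2=\sum_j\pi_j^2e^{-4i\omega_j},\qquad\delta=2-W .$$

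The identity $\sum_jx_j^2\equiv1$ gives $\sum_j\pi_j=2$ and $\sum_j\pi_je^{-2i\omega_j}=0$. Since $0\le\pi_j\le1$,

$$|z_1|=\Big|\sum_j\pi_j(1-\pi_j)e^{-2i\omega_j}\Big|\le\delta,\qquad|z_2|\le W .\tag{10}$$

Let $y=dx/d\omega$. The angle of $x+\epsilon Sx$ is $\omega+\epsilon(y\cdot Sx)-\epsilon^2(x\cdot Sx)(y\cdot Sx)+O(\epsilon^3)$. By (6), $\mathcal L$ acts on functions of $\omega$ as $\frac12\sigma^2\partial_\omega^2+\mu\,\partial_\omega$, where $\sigma^2=1-2\sum_jx_j^2y_j^2$ and $\mu=2\sum_jx_j^3y_j$. Expanding these and (7) gives

$$\begin{aligned}4\sigma^2&=4-W+\operatorname{Re}(z_2w^2),\\ 4\mu&=-\operatorname{Im}(2z_1w+z_2w^2),\\ 4q&=-\delta+\operatorname{Re}(2z_1w+z_2w^2).\end{aligned}$$

Suppose first that $\delta>0$. Then $\sigma^2\ge\delta/2>0$. By (9), $\nu$ is a distributional solution of the nonsingular equation $\frac12(\sigma^2\nu)''=(\mu\nu)'$, so it has a smooth density. Its coefficients $\gamma_n=\int w^nd\nu$ therefore decay rapidly. Taking $\varphi=w^n$ in (9) gives, for $n\ge1$,

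$$2n(4-W)\gamma_n+(n+1)z_2\gamma_{n+2}+(n-1)\bar z_2\gamma_{n-2}+2z_1\gamma_{n+1}-2\bar z_1\gamma_{n-1}=0 .$$

Multiply by $\bar\gamma_n$, take real parts and sum over $n\ge1$. The terms in $z_1$ telescope. Using $\gamma_0=1$, we obtain

$$2H+\operatorname{Re}(z_2\gamma_2)-2\operatorname{Re}(z_1\gamma_1)=0,$$

where

$$H=\sum_{n\ge1}\Big[n(4-W)|\gamma_n|^2+(n+1)\operatorname{Re}(z_2\gamma_{n+2}\bar\gamma_n)\Big].$$

Consequently,

$$4\int q\,d\nu=-\delta+4\operatorname{Re}(z_1\gamma_1)-2H.\tag{11}$$

The inequality $2|\gamma_n\gamma_{n+2}|\le|\gamma_n|^2+|\gamma_{n+2}|^2$ and (10) give

$$H\ge(4-W-|z_2|)\sum_{n\ge1}n|\gamma_n|^2\ge2\delta\sum_{n\ge1}n|\gamma_n|^2 .$$

Inserting this and $|z_1|\le\delta$ in (11), we get

$$4\int q\,d\nu\le-\delta(1-2|\gamma_1|)^2-4\delta\sum_{n\ge2}n|\gamma_n|^2 .$$

The right side is negative unless $|\gamma_1|=1/2$ and $\gamma_n=0$ for all $n\ge2$. In that remaining case $H=(4-W)/4$, and (11) gives $4\int q\,d\nu\le-W/2<0$.

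If $\delta=0$, then every $\pi_j$ is $0$ or $1$, so $V$ is a coordinate plane. Measure $\omega$ from a coordinate axis, so that $z_1=0$ and $z_2=2$. With $u=\sin2\omega$,

$$q=\tfrac12-u^2,\qquad \mathcal L[f(u)]=2(1-u^2)\big((1-u^2)f'(u)\big)' .$$

By (9), $\int(1-u^2)\psi'(u)\,d\nu=0$ for every smooth $\psi$ with compact support in $(-1,1)$. Hence the law of $u$ on $(-1,1)$ is a multiple of $du/(1-u^2)$. This measure is infinite, so the multiple is zero. Thus $u^2=1$ almost everywhere, and $\int q\,d\nu=-1/2$.

**The case $m=3$.** Let $v_i=\Pi e_i$, so that $x_i=v_i\cdot x$ on $V$ and $|v_i|^2=\pi_i$. By (7), $q$ is a polynomial of degree at most four on the two-sphere $\mathbb S\cap V$, and $|q|\le W$. Its mean under the uniform measure is

$$\sum_i\Big(\frac{2\pi_i^2}5-\frac{\pi_i^2}3\Big)=\frac W{15}.$$

Let $\Lambda$ be the spherical Laplacian. Solve $\frac12\Lambda\varphi=W/15-q$ among spherical harmonics of degrees one to four, and extend $\varphi$ homogeneously. This space is finite-dimensional, so $\|\nabla^2\varphi\|\le CW$ on the sphere, with $C$ absolute. By (6),

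$$\mathcal L\varphi=\tfrac12\Lambda\varphi-\sum_ix_i^2\,\nabla^2\varphi[v_i,v_i].$$

Since $x_i^2\le\pi_i$, the sum is at most $CW^2$ in absolute value. Now (9) gives $\int q\,d\nu\ge W/15-CW^2$, which is positive for $W<W_0:=1/(15C)$.

**The case $m\ge4$.** Completing squares in (7) and using $W\le\sum_i\pi_i=m$, we find

$$q=\frac{m-3}2-\frac W8+2\sum_i\Big(x_i^2-\frac{\pi_i}4\Big)^2\ge\frac{3(m-4)}8 .$$

It remains to exclude $\int q\,d\nu=0$ when $m=4$. In that event $W=4$, so each $\pi_i$ is $0$ or $1$. Moreover, $\nu$ is carried by the finite set where $x_i^2=\pi_i/4$ for all $i$.

Let $x^0$ be an atom of $\nu$. Choose a smooth homogeneous $\varphi$ that equals $|x-x^0|^2$ on the sphere near $x^0$ and vanishes near the other points of this set. By (6),

$$\mathcal L\varphi(x^0)=\mathrm E|Sx^0|^2-\mathrm E(x^0\cdot Sx^0)^2=3-\tfrac32>0 .$$

This contradicts (9), and Theorem 2.1 is proved. ∎

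## 4 The general case

For small $|\theta|$ and $c_k$,

$$\nabla_\theta h_k(\theta,\Delta)=\frac12\int_{-1}^1\nabla^2L(\theta+uc_k\Delta)\Delta\,du .$$

Hence for every $\eta>0$ there is $\varrho>0$ such that, whenever $|\theta|,|\theta'|,c_k\le\varrho$,

$$|\Phi_k(\theta,\Delta)-\Phi_k(\theta',\Delta)-M(\theta-\theta')|\le\eta|\theta-\theta'| .\tag{12}$$

We take $\varrho$ so small that the resetting map is inactive at such steps. Setting $\theta'=0$ shows that $y_k=\theta_{k+1}-M_k\theta_k$ satisfies

$$|y_k|\le\eta|\theta_k|+a\sqrt p\,\rho_k\qquad\text{if }|\theta_k|,c_k\le\varrho .\tag{13}$$

Write $\bar\lambda=\limsup_kk^{-1}\log|\theta_k|$. We apply Lemma 3.2 only for countably many $\varepsilon$ and ignore the resulting null set.

*Proof of Theorem 2.2.*

**Step 1: $\bar\lambda\le\max(\lambda,r)$ on $\{\theta_k\to0\}$.** Fix $\mu>\max(\lambda,r)$ and $\varepsilon>0$, and take $\eta$ from Lemma 3.2. Apply (13) with $\eta/2$. There is a random $k_0$ such that, for $k\ge k_0$:

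- $|\theta_{k+1}|\le C(|\theta_k|+e^{\mu k})$;
- $|\theta_k|>e^{\mu k}$ implies $|y_k|\le\eta|\theta_k|$.

Suppose that $n\ge k_0$ and $|\theta_n|>e^{\mu n}$. Let $k\in[k_0,n]$ be minimal such that $|\theta_i|>e^{\mu i}$ throughout $[k,n]$. Then $|\theta_k|\le C'e^{\mu k}$, with a random $C'$ that does not depend on $n$. By (2),

$$\log|\theta_n|\le\log C'+\mu k+\lambda(n-k)+\varepsilon n+Z\le(\mu+\varepsilon)n+Z+\log C' .$$

Thus $\bar\lambda\le\mu+\varepsilon$, which proves the claim.

**Step 2: $\bar\lambda\ge r$ on $\{\theta_k\to0\}$, and part (b).** We may assume that $\rho_k>0$ infinitely often. Choose a deterministic subsequence along which $\rho_k>0$ and $k^{-1}\log\rho_k\to r$.

The events $\{|h_k(0,\Delta_k)|=\rho_k\}$ are independent and have probability at least $2^{-p}$. Almost surely, infinitely many of them occur along the subsequence. For large such $k$, (12) gives

$$a\sqrt p\,\rho_k\le|\theta_{k+1}|+C|\theta_k| .$$

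This proves both assertions.

**Step 3: $\bar\lambda\ge\lambda$ on $\Omega_0$.** The bias cancels in the difference of two paths driven by the same future perturbations. We use this to show that two such paths, if distinct, cannot both converge too fast.

Choose $\varrho$ in (12) for $\eta=1/(2K_0)$, where $K_0$ bounds $\|M^{-1}\|$. Then $\Phi_k(\cdot,\Delta)$ is injective on the ball of radius $\varrho$ whenever $c_k\le\varrho$. Fix $j$ such that $c_k\le\varrho$ for all $k\ge j$, and let

$$B_j=\{|\theta_n|\le\varrho\text{ for all }n\ge j,\quad\theta_n\to0,\quad\bar\lambda<\lambda\}.$$

Let $k\ge j$. Suppose that two values $w,w'$ of $(\Delta_0,\dots,\Delta_k)$ satisfy $P(B_j\mid w)>1/2$ and $P(B_j\mid w')>1/2$. We claim that they produce the same $\theta_{k+1}$.

Continue both with the same random sequence $\Delta_{k+1},\Delta_{k+2},\dots$, obtaining paths $\theta_n$ and $\theta_n'$. With positive probability both paths belong to $B_j$. Their difference $d_n=\theta_n-\theta_n'$, set equal to $0$ for $n\le k$, is adapted.

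Suppose $d_{k+1}\neq0$. On the event that both paths belong to $B_j$, injectivity gives $d_n\ne0$ for all $n>k$, and (12) gives $|d_{n+1}-M_nd_n|=o(|d_n|)$. By Lemma 3.2, $n^{-1}\log|d_n|\to\lambda$ almost surely on this event. This is impossible, because $|d_n|\le|\theta_n|+|\theta_n'|$ and both paths have upper exponent less than $\lambda$. The claim follows.

By Lévy's zero-one law, almost surely on $B_j$ we have $P(B_j^c\mid\mathcal F_k)<2^{-p-1}$ for all large $k$. This conditional probability is an average over the $2^p$ values of $\Delta_k$. So each of these values gives $B_j$ a conditional probability greater than $1/2$.

By the claim, the vector $h_k(\theta_k,\Delta)\Delta$ does not depend on $\Delta$. The cube has non-parallel vertices, so this vector is zero. Hence $\theta_{k+1}=\theta_k$ for all large $k$. Since $\theta_k\to0$, it follows that $\theta_k=0$ eventually.

Thus $P(B_j\cap\Omega_0)=0$. Taking the union over $j$ completes this step. Steps 1–3 prove the formula for the upper limit.

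**Step 4: the limit when $r<\lambda$.** Take $\varepsilon>0$ with $r<\lambda-3\varepsilon$, and take $\eta$ from Lemma 3.2. On $\Omega_0$, by (13), there is $k_0$ such that for $i\ge k_0$ the inequality $|\theta_i|\ge e^{(\lambda-3\varepsilon)i}$ implies $|y_i|\le\eta|\theta_i|$.

By Step 3 we can choose $k\ge\max(k_0,Z/\varepsilon)$ with $|\theta_k|\ge e^{(\lambda-\varepsilon)k}$. If $|\theta_i|\ge e^{(\lambda-3\varepsilon)i}$ for $k\le i<n$, then (2) gives

$$\log|\theta_n|\ge(\lambda-\varepsilon)k+\lambda(n-k)-\varepsilon n-Z\ge(\lambda-3\varepsilon)n .$$

By induction this holds for all $n\ge k$. Letting $\varepsilon\to0$ completes the proof of (a).

**Step 5: part (c).** On $\Omega_0$ we have $\bar\lambda\le0$. By Step 3, $\lambda>0$ therefore forces $P(\Omega_0)=0$.

Now let $\lambda<0$. Fix $\mu$ with $\max(\lambda,\log\beta)<\mu<0$, and put $\varepsilon=-\mu/2$. Take $\eta$ from Lemma 3.2, and take $\varrho$ in (13) for $\eta/2$.

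Let $d=|\theta_0|+c\le\varrho$. Since $\rho_k\le Cc\beta^k$, there is a constant $C_1\ge1$ with $a\sqrt p\,\rho_k\le\frac\eta2C_1de^{\mu k}$ for all $k$. Repeat Step 1 with $k_0=0$ and with the threshold $C_1de^{\mu k}$ in place of $e^{\mu k}$. This gives

$$|\theta_n|\le C_2\,d\,e^{Z}e^{\mu n/2}$$

up to and including the first exit from the ball of radius $\varrho$, with a deterministic $C_2$.

On the event $\{C_2de^Z\le\varrho\}$ there is no exit, and $\theta_n\to0$. The probability of this event tends to $1$ as $d\to0$, by the uniform tail bound in Lemma 3.2. ∎

*Proof of Corollary 2.3.* Since $\tau\le p\ell$, Theorem 2.1(a) gives $\lambda<0$. The Hessian bound gives

$$|h_k(\theta,\Delta)-\Delta\cdot\nabla L(\theta)|\le p\ell c_k/2 .$$

Taylor's formula and $ap\ell<2$ then yield

$$L(\theta_{k+1})\le L(\theta_k)-\kappa\,(\Delta_k\cdot\nabla L(\theta_k))^2+Cc_k^2 .$$

So $L(\theta_k)$ is bounded above, and the sequence $\theta_k$ is bounded. Taking expectations gives $\sum_k\mathrm E|\nabla L(\theta_k)|^2<\infty$. Almost surely every limit point is therefore stationary, and $\theta_k\to0$.

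Finally,

$$h_k(0,\Delta)=\tfrac16c_k^2\,\nabla^3L(0)[\Delta,\Delta,\Delta]+o(c_k^2).$$

Hence $r\le2\log\beta$. If the cubic form is nonzero at some vertex, then $r=2\log\beta$ and $\rho_k>0$ for all large $k$. The remaining assertions follow from Theorem 2.2(a) and (b). ∎

## 5 Examples

**A non-quadratic function on which SPSA is faster.** Let $A=\operatorname{diag}(2,3,4)$ and

$$L(\theta)=\tfrac12\theta^TA\theta+\sin\theta^{(1)}-\theta^{(1)},$$

where $\theta^{(1)}$ is the first coordinate. Corollary 2.3 applies for $a<1/6$, $a\ne1/9$, and the cubic form is nonzero. For $\beta<e^{\lambda/2}$ and every initial point, the almost sure rate is

$$\lambda(a)=\log(1-2a)-17a^3+o(a^3)\qquad(a\to0).$$

For $\beta>e^{\lambda/2}$ the upper exponent is the larger number $2\log\beta$.

**Quadratic functions on which SPSA is slower.** For $A=I$ and $p\ge4$ the conjecture fails at all sufficiently small gains. For example, $p=20$ gives $D(a)\ge(6+o(1))a^2$.

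For $m=3$, let $V$ be spanned by three columns of a Hadamard matrix of order $p$. Then $W=9/p$, so the conjecture fails for large $p$.

**The dimension restriction is needed.** Let $p=2$, $A_{11}=A_{22}=2$ and $A_{12}=1$. The lines through $(1,1)$ and $(1,-1)$ are invariant, with exponents $\frac12\log|1-6a|$ and $\frac12\log|1-2a|$. For small $a$, the rate therefore depends on the initial point.

Two matters are not decided here: the sign of $D(a)$ for small $a$ when $m=3$ and $W\ge W_0$, and whether the upper limit in Theorem 2.2 is a limit when $r\ge\lambda$.
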